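# Tight Inapproximability of the Smoothing Threshold for Soft-Min Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest threshold above which the soft-min of $N$ constraints is a Control Barrier Function (CBF). If a controller satisfies all constraints with margin $\mu$, then $(\log N)/\mu$ is a valid threshold. We prove that, unless P = NP, no efficient procedure can guarantee a better one, even for stable linear systems on the unit box. For all rational $\delta,\mu\in(0,1)$, it is NP-hard to decide whether every parameter above $(1+\delta)\log N$ gives a CBF, or none in $(\log N,(1-\delta)(\log N)/\mu]$ does. Since the smoothed box is empty below $\log N$, the best polynomial-time approximation ratio is exactly $1/\mu$. The same gap in thresholds holds for smoothed backup CBFs with box constraints, bounded inputs and small margin. Finally, we show that weights bypass this limit for linear systems on compact polytopes containing the origin in their interior. Efficiently computable weights reduce the threshold to $\log(4N/\mu)$, which is worst-case optimal up to an additive constant among weights of size at least one.

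## I. Introduction

A safety filter can only be implemented where its CBF constraint is feasible [2]. When several inequalities define the safe set, they are often merged by the log-sum-exp, or *soft-min*, function with a parameter $\theta$ [3], [4], [5]. A large $\theta$ makes the gradient change rapidly near corners. A small $\theta$ can destroy the CBF property. The designer therefore needs to know how small $\theta$ may be.

Molnar and Ames [4] bound the approximation error of the soft-min, and Rabiee and Hoagg [5] monitor its feasibility online. Alan and De Schutter [1] ask for an offline threshold $\theta^*$ such that every $\theta>\theta^*$ gives a CBF. They propose a formula for it and apply it to backup CBFs (BCBFs). Later work treats infinitely many constraints without smoothing [6], and finds the parameter at which smoothing closes a passage between two obstacles [7]. An older relative is the smoothing of polyhedral Lyapunov functions by high-order norms [8]. These works leave open how close an offline threshold can come to the best one.

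The closest lower bounds concern other sets. Invariance of a general quartic sublevel set under linear dynamics is NP-hard to decide [9], and matrix $p$-norms are hard to approximate for fixed $p\notin\{1,2,\infty\}$ [10], [11]. In our setting the original set is a box whose invariance is checked by row sums, so all of the difficulty comes from smoothing.

**Contributions.** We start from an elementary threshold $(\log N)/\mu$, valid under a margin condition (Assumption 1).

(i) For linear systems on the unit box, this threshold has the best approximation ratio attainable in polynomial time, unless P = NP. It cannot be efficiently improved by a factor $1-\delta$ even on instances whose true threshold is nearly $\log N$.

(ii) This range is sharp at the lower end as well. Whether a given box-preserving linear feedback works for *all* $\theta>\log N$ is decided by one matrix inequality.

(iii) For linear systems on compact polytopes around the origin, a weighted soft-min has threshold $\log(4N/\mu)$. An example matches this up to an additive constant.

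(iv) The hardness extends to BCBFs with box constraints and bounded inputs, for every fixed sampling step and sufficiently small margin.

The combinatorial part of the proof adapts the clique reduction of Feige et al. [12] and its derandomization by Zuckerman [13]. We need a stronger conclusion that also controls partially satisfied constraints, and we then embed it in a linear system.

**Organization.** Section II collects definitions and the published results we use. Section III proves (i)–(iii), except for the matching example. Section IV treats BCBFs, Section V gives the example, and Section VI concludes.

## II. Background

### A. Notation

Let $\mathbb I_N\triangleq\{1,\dots,N\}$. Logarithms are natural unless marked otherwise. For a matrix $W$, $\|W\|_\infty$ is the largest absolute row sum and $|W|$ is the entrywise absolute value. The vector of ones is $\mathbf 1$, and $L_Fh\triangleq\nabla^\top h\,F$. The *density* of $E\subseteq\mathbb I_R$ is $|E|/R$.

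### B. Control Barrier Functions and the Soft-Min

Consider $\dot x=f(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb U$. A controller $k$ gives the closed loop $F(x)=f(x,k(x))$.

**Definition 1** (CBF, [2]). A function $h\in C^1$ is a CBF if there is a class-$\mathcal K$ function $\alpha$ such that $\sup_{u\in\mathbb U}L_fh(x,u)\ge-\alpha(h(x))$ whenever $h(x)\ge0$.

Given $h_1,\dots,h_N\in C^1$, let $\hat h\triangleq\min_ih_i$ and $\hat{\mathcal S}\triangleq\{\hat h\ge0\}$. The soft-min and its safe set are

$$\tilde h_\theta\triangleq-\frac1\theta\log\sum_{i=1}^Ne^{-\theta h_i},\qquad\tilde{\mathcal S}_\theta\triangleq\{\tilde h_\theta\ge0\}\subseteq\hat{\mathcal S}.$$

We will use the following criterion several times. If $h=1-\theta^{-1}\log U$ and $c>0$, then

$$L_FU\le c\,(e^\theta-U)\quad\Longrightarrow\quad L_Fh\ge-\frac c\theta\big(e^{\theta h}-1\big).\tag{1}$$

This follows from $L_Fh=-L_FU/(\theta U)$ and $e^\theta/U=e^{\theta h}$. When the left side holds on $\{h\ge0\}$ and $k$ is admissible there, $h$ is a CBF.

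### C. Tools From Complexity Theory

**Theorem 1** (Samorodnitsky and Trevisan, [14]). For every integer $b\ge1$, a 3-CNF formula can be converted in polynomial time into a list of $R$ tests on $m$ variables with values $\pm1$. Each test reads $q=b^2+2b$ variables and accepts at most $4^b$ patterns of their values. If the formula is satisfiable, some assignment fails at most a fraction $2^{-b^2}$ of the tests. Otherwise, every assignment passes at most a fraction $2^{1-b^2}$.

This is the verifier with $2b$ free bits, with its additive error set to $2^{-b^2}$. Tests are indexed by random bit strings, so we may take $R\ge4$ to be a power of $4$.

**Theorem 2** (Constant-seed condenser, Raz [15]; see also [13]). For all $\rho,\beta\in(0,\frac12)$ there are constants $D\in\mathbb N$ and $\kappa>0$ with the following property. For all large $\nu$ there is a polynomial-time map
$$\mathrm{Con}:\{0,1\}^\nu\times\mathbb I_D\to\{0,1\}^{\nu'},\qquad\kappa\nu\le\nu'\le\nu.$$
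If $X$ is uniform on a set of at least $2^{\rho\nu}$ strings and $Y$ is independent and uniform on $\mathbb I_D$, then $\mathrm{Con}(X,Y)$ is within total variation distance $\rho$ of a distribution whose point masses are at most $2^{-(1-\beta)\nu'}$.

**Theorem 3** (Expander walks, [16, Secs. 3 and 8]). For every square $R$, the Margulis–Gabber–Galil graph on $R$ vertices is $8$-regular, and its nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8<2^{-1/6}$. In any regular graph with such an eigenvalue bound $\lambda$, a random walk with uniform start lies in a given set of density $\sigma$ at $j$ prescribed times with probability at most $(\sigma+\lambda)^{j-1}$.

## III. Main Results

### A. Problem Formulation

**Assumption 1** (Margin). The controller $k$ takes values in $\mathbb U$ on $\hat{\mathcal S}$, and there are $\gamma,\mu>0$ such that
$$L_Fh_i(x)\ge\gamma\,(\mu-h_i(x)),\qquad\forall x\in\hat{\mathcal S},\ \forall i\in\mathbb I_N.$$

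For compact $\hat{\mathcal S}$, this follows from the condition used in [1], that $L_Fh_i>0$ on $\hat{\mathcal S}\cap\{h_i=0\}$. Indeed, compactness gives $r,\varepsilon,M>0$ such that, on $\hat{\mathcal S}$, we have $|L_Fh_i|\le M$ everywhere and $L_Fh_i\ge r$ where $h_i\le\varepsilon$. One can then take $\gamma=(r+M)/\varepsilon$ and $\mu=r/\gamma$.

**Theorem 4** (Margin threshold). Under Assumption 1, $\tilde h_\theta$ is a CBF with $\alpha(s)=\gamma s$ for all positive $\theta\ge(\log N)/\mu$.

*Proof.* The numbers $w_i=e^{-\theta(h_i-\tilde h_\theta)}$ form a probability vector, and $\nabla\tilde h_\theta=\sum_iw_i\nabla h_i$. Moreover,
$$\sum_iw_ih_i=\tilde h_\theta-\frac1\theta\sum_iw_i\log w_i\le\tilde h_\theta+\frac{\log N}\theta.$$
Averaging Assumption 1 with these weights gives $L_F\tilde h_\theta\ge-\gamma\tilde h_\theta$ on $\hat{\mathcal S}$. ∎

**Remark 1.** The threshold in [1, Thm. 3] contains the term $d^{-1}\log(N(r+M)/r)$, where $d>0$ separates the inactive constraints from the minimum. Contrary to [1, Lemma 1], such a $d$ need not exist at corners. At the point $(1,1-s)$ of the square $[-1,1]^2$, the separation is $s$, which can be arbitrarily small. Theorem 4 does not use $d$.

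To see whether Theorem 4 can be improved, we consider a very simple class of problems.

**Definition 2** (Box instance). A *box instance with margin* $\mu\in(0,1)$ has the $N=2n$ constraints $1\pm x_i\ge0$, a linear plant, and a linear controller that is admissible on $[-1,1]^n$. The matrices are rational, and the closed loop is
$$F(x)=Ax,\qquad A=-I+(1-\mu)W,\qquad\|W\|_\infty\le1.$$

Such an instance satisfies Assumption 1 with $\gamma=1$. Define
$$V(\xi)\triangleq\sum_{i=1}^n\cosh\xi_i,\qquad\Phi(\xi)\triangleq\sum_{i=1}^n\sinh(\xi_i)\,(A\xi)_i.$$
With $\xi=\theta x$, we have
$$\tilde h_\theta(x)=1-\frac{\log(2V(\xi))}\theta,\qquad L_F\tilde h_\theta(x)=-\frac{\Phi(\xi)}{\theta V(\xi)}.\tag{2}$$
Thus $\tilde{\mathcal S}_\theta$ is empty for $\theta<\log N$, and it is a smooth convex body for $\theta>\log N$. The best uniform threshold is
$$\theta_{\rm opt}\triangleq\inf\{\theta^*\ge\log N\mid\tilde h_\theta\text{ is a CBF for all }\theta>\theta^*\},$$
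and Theorem 4 gives
$$\log N\le\theta_{\rm opt}\le(\log N)/\mu.\tag{3}$$

**Problem:** Can an efficient offline computation locate $\theta_{\rm opt}$ more accurately than (3)?

### B. A Gap Problem for Linear Forms

We first construct short lists that rarely concentrate on any small set. It is essential that the constant $D$ below does not depend on $a$.

**Lemma 1.** For every $\rho\in(0,\frac12)$ there is a $D$ such that, for every integer $a\ge4/\rho$, there is a $C$ with the following property. Let $R\ge4$ be a power of $4$ and let $\nu\ge C\log R$. To each $\omega\in\{0,1\}^\nu$ one can assign, in polynomial time, a list of $\ell$ elements of $\mathbb I_R$, with a common length $1\le\ell\le D\nu/a$. For every $E\subseteq\mathbb I_R$ of density at most $2^{-a}$, fewer than $2^{\rho\nu}$ strings $\omega$ have more than $3\rho\ell$ list entries in $E$.

*Proof.* Take $D$ and $\mathrm{Con}$ from Theorem 2 with $\beta=\rho/100$. The $6a$-th power of the graph in Theorem 3 has degree $2^{18a}$ and eigenvalue bound $2^{-a}$.

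Put $\ell'=\lfloor\nu'/(36a)\rfloor$. For large $C$ we have $\ell'\ge1$ and $\log_2R\le\nu'/2$. A string in $\{0,1\}^{\nu'}$ then has enough bits to specify a starting vertex and $\ell'$ steps in this graph.

Call the string *bad* if more than $\rho\ell'$ of its steps end in $E$. By a union bound over sets of steps, the fraction of bad strings is at most
$$2^{\ell'}(2^{1-a})^{\rho\ell'-1}\le2^{a-a\rho\ell'/2}\le2^{2a-\rho\nu'/72}\le\rho\,2^{-\beta\nu'}.$$
The first inequality uses $a\rho\ge4$, and the last holds for large $C$.

It follows that fewer than $2^{\rho\nu}$ strings $\omega$ make $\mathrm{Con}(\omega,y)$ bad for more than $2\rho D$ values of $y$. Otherwise, let $X$ be uniform on these strings. Then $\mathrm{Con}(X,Y)$ is bad with probability greater than $2\rho$, while Theorem 2 bounds this probability by $\rho+\rho$.

Let the list of $\omega$ consist of the step endpoints of the $D$ walks $\mathrm{Con}(\omega,y)$, so that $\ell=D\ell'$. If at most $2\rho D$ of the walks are bad, at most $3\rho\ell$ entries lie in $E$. ∎

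**Lemma 2.** Fix $\eta\in(0,\frac12)$. Given a 3-CNF formula $\psi$ and an integer $L_0$ in unary, one can compute in polynomial time vectors $c_1,\dots,c_L\in\mathbb Q^m$ with $\|c_i\|_1\le1$, $L\ge L_0$ and $m\le L^\eta$, such that:

(a) If $\psi$ is satisfiable, some $z\in\{\pm1\}^m$ has $c_i^\top z=1$ for at least $L^{1-\eta}$ indices $i$.

(b) If $\psi$ is unsatisfiable, every $z\in[-1,1]^m$ has $c_i^\top z>\eta$ for at most $L^\eta$ indices $i$.

*Proof.* **1) Construction.** Let $\rho=\eta/8$ and take $D$ from Lemma 1. Set
$$J=4^b+1,\qquad a=\lfloor\rho^2b^2/4\rfloor-2b-1,$$
where the constant $b$ is large enough that $a\ge4/\rho$ and $D\log_2J\le\rho a$.

Apply Theorem 1 to $\psi$, and discard patterns that give two different values to one variable. To an accepted pattern that gives the values $\sigma_1,\dots,\sigma_q$ to the variables $j_1,\dots,j_q$, associate the vector $v$ defined by
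$$v^\top z=\frac1q\sum_{i=1}^q\sigma_iz_{j_i}.$$
Then $\|v\|_1\le1$. Give each test exactly $J$ *options*: its accepted patterns, and one or more copies of "skip".

Apply Lemma 1 to the $R$ tests, with $\nu$ a sufficiently large constant multiple of $\log(R+m+L_0)$, rounded up. Output one vector for each $\omega$ and each choice of an option at each of its $\ell$ list entries. If at least $\ell/2$ entries are not skipped, this vector is the average of the chosen pattern vectors. Otherwise it is zero.

There are $L=2^\nu J^\ell$ vectors, and $J^\ell\le2^{\rho\nu}$. Hence $2^\nu\le L\le2^{(1+\rho)\nu}$, which gives the size and time bounds.

**2) Proof of (a).** Let $z$ be the assignment from Theorem 1. The tests that it fails have density at most $2^{-b^2}\le2^{-a}$. By Lemma 1, at least $2^{\nu-1}$ lists contain at most $3\rho\ell\le\ell/2$ failed tests.

In each such list, skip the failed tests and choose the pattern of $z$ elsewhere. The resulting vector satisfies $c^\top z=1$. Finally, $2^{\nu-1}\ge L^{1-\eta}$ for large $\nu$, because $(1+\rho)(1-\eta)<1$.

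**3) Proof of (b).** Fix $z\in[-1,1]^m$, and let $E$ be the set of tests having an accepted pattern with $v^\top z\ge\rho$. Draw independent signs $Z_j$ with means $\rho z_j/2$. Such a pattern occurs with probability at least
$$2^{-q}\prod_{i=1}^q\Big(1+\frac\rho2\sigma_iz_{j_i}\Big)\ge2^{-q}e^{q\rho^2/4},$$
since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. The bound also holds when variables repeat, because a repetition only adds a probability factor of at most one.

The expected fraction of passed tests is at most $2^{1-b^2}$. Therefore $E$ has density at most $2^{2b+1}e^{-q\rho^2/4}\le2^{-a}$.

Suppose a list has at most $3\rho\ell$ entries in $E$. These form at most a fraction $6\rho$ of any $\ell/2$ or more retained entries. Every vector from that list thus satisfies $c^\top z\le6\rho+\rho<\eta$. By Lemma 1, the other lists produce at most $2^{\rho\nu}J^\ell\le2^{2\rho\nu}\le L^\eta$ vectors. ∎

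### C. Hardness of the Threshold

We now use the vectors $c_i$ as the last stage of a cascade of first-order lags.

**Theorem 5** (The two ends of (3) are hard to distinguish). Fix a rational $\delta\in(0,1)$. A polynomial-time algorithm maps a 3-CNF formula $\psi$ and a rational $\mu\in(0,1)$, written in binary, to a box instance with margin $\mu$. The following statements hold for every input set $\mathbb U\supseteq\{u\mid\|u\|_\infty\le1\}$.

(a) If $\psi$ is satisfiable, then for every $\theta$ with
$$\log N<\theta\le\theta_1\triangleq(1-\delta)(\log N)/\mu$$
there is an $x$ with $\tilde h_\theta(x)=0$ and $\sup_uL_f\tilde h_\theta(x,u)<0$. In particular, $\tilde h_\theta$ is not a CBF.

(b) If $\psi$ is unsatisfiable, then $\tilde h_\theta$ is a CBF for every $\theta\ge(1+\delta)\log N$, and the given controller satisfies the CBF inequality.

*Proof.* **1) Construction.** Apply Lemma 2 with $\eta=\delta/10$. Choose $L_0$ so that $\log(1/\mu)\le L^\eta$ and $L$ exceeds a sufficiently large constant depending on $\delta$. Let $Q=\lceil6L^\eta\rceil$.

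The state has four layers. For each $j\in\mathbb I_m$, layers 1, 2 and 3 contain a group of $4Q$, $2Q$ and $Q$ states, respectively. Let $\bar x^{(l)}\in\mathbb R^m$ be the vector of group averages in layer $l$. Layer 4 has $L$ states. The dynamics are
$$\begin{aligned}
\dot x^{(1)}&=u,\\
\dot x^{(l)}_{j,i}&=-x^{(l)}_{j,i}+(1-\mu)\,\bar x^{(l-1)}_j,&&l=2,3,\\
\dot x^{(4)}_i&=-x^{(4)}_i+(1-\mu)\,c_i^\top\bar x^{(3)},&&i\in\mathbb I_L.
\end{aligned}\tag{4}$$
With $k(x)=-x^{(1)}$, this is a box instance with $W^4=0$ and $n=L+7mQ\le2L$.

**2) Proof of (b).** Convexity gives $\sinh(y)(y'-y)\le\cosh y'-\cosh y$. Therefore
$$\Phi(\xi)\le V((1-\mu)W\xi)-V(\xi)\le V(W\xi)-V(\xi).\tag{5}$$
Let $V_l$ be the contribution of layer $l$ to $V(\xi)$. Layer 1 contributes $4mQ$ to $V(W\xi)$. By Jensen's inequality, layers 2 and 3 contribute at most $V_1/2$ and $V_2/2$.

For layer 4, put $\zeta=\bar\xi^{(3)}$ and $y=\|\zeta\|_\infty$. Jensen's inequality gives $Q\cosh y\le V_3$. If $y>0$, apply Lemma 2(b) to $\pm\zeta/y$. It shows that $|c_i^\top\zeta|\le\eta y$ for all but $2L^\eta$ indices, which is also true if $y=0$.

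By convexity of $\log\cosh$ and Young's inequality,
$$L\cosh(\eta y)\le L(\cosh y)^\eta\le\cosh y+L^{1/(1-\eta)}.$$
Consequently,
$$\sum_{i=1}^L\cosh(c_i^\top\zeta)\le3L^\eta\cosh y+L^{1+2\eta}\le\frac{V_3}2+L^{1+2\eta}.$$
Substituting the four contributions into (5) yields
$$\Phi(\xi)\le n^{1+2\eta}-V(\xi)/2,\qquad\forall\xi\in\mathbb R^n.\tag{6}$$
So $U(x)=2V(\theta x)$ satisfies $L_FU\le\frac12(4n^{1+2\eta}-U)$. For large $L$ we have $4n^{1+2\eta}\le N^{1+\delta}\le e^\theta$, and (1) proves (b).

**3) Proof of (a).** Assume $\theta_1>\log N$, since otherwise there is nothing to prove. Take $z$ from Lemma 2(a), and let $\mathcal I=\{i\mid c_i^\top z=1\}$. Put
$$G=\log\theta_1\ge1,\qquad\lambda=\tfrac12N^{-(1-\delta/2)}.$$
For large $L$, we have $1/N\le\lambda\le1/5$. For $s\in[0,\theta_1]$, define $p,t\in[0,s]$ by
$$p=\max\{0,s-G\},\qquad\sinh t=\lambda\sinh s.$$

Let $\xi(s)$ be zero on layer 1. On group $j$ of layers 2 and 3, let it equal $pz_j$ and $sz_j$, respectively. On layer 4, let it equal $t$ on $\mathcal I$ and zero elsewhere. Then
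$$\Phi(\xi(s))=|\mathcal I|\,\big((1-\mu)s-t\big)\sinh t-mQ\Big[\big(s-(1-\mu)p\big)\sinh s+2p\sinh p\Big].\tag{7}$$

*The first term.* Let $g(s)=s-t$. The identity
$$\Big(\frac{dt}{ds}\Big)^2=1-\frac{1-\lambda^2}{1+\lambda^2\sinh^2s}$$
shows that $g$ is increasing and concave, with $g(0)=0$. From $e^t\le1+2\sinh t\le1+\lambda e^s$ we obtain $g(s)\ge-\log(\lambda+e^{-s})$. Hence
$$g(1)\ge\tfrac12,\qquad g(\theta_1)\ge-\log(2\lambda)=(1-\delta/2)\log N.$$
Since $1-\delta\le(1-\delta/2)^2$, it follows that $\mu\theta_1\le(1-\delta/2)g(\theta_1)$. By concavity, $\mu s\le(1-\delta/2)g(s)$ on all of $[0,\theta_1]$. Therefore
$$(1-\mu)s-t=g(s)-\mu s\ge\frac\delta2g(s)\ge\frac\delta4\min\{s,1\}.$$

*The second term.* Put $\Gamma=G+\log N+2$. We claim that the bracket in (7) is at most $\Gamma\min\{s,1\}\sinh s$. If $s\le G$, the bracket equals $s\sinh s$, and $s\le G\min\{s,1\}$. If $s>G$, the claim follows from
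$$s-(1-\mu)p=G+\mu p\le G+\log N,\qquad p\sinh p\le\theta_1e^{-G}\sinh s=\sinh s.$$

*Comparison.* Since $N\le4L$, we have $\lambda|\mathcal I|\ge L^{4\eta}/8$. Also $mQ\le7L^{2\eta}$, and $\Gamma\le2L^\eta$ for large $L$. Thus, for large $L$ and all $s\in[0,\theta_1]$,
$$\Phi(\xi(s))\ge\Big(\frac\delta{32}L^{4\eta}-14L^{3\eta}\Big)\min\{s,1\}\sinh s\ge\min\{s,1\}\sinh s.\tag{8}$$

Now fix $\theta\in(\log N,\theta_1]$. The continuous function $2V(\xi(s))$ equals $N<e^\theta$ at $s=0$ and exceeds $e^\theta$ at $s=\theta$. It therefore equals $e^\theta$ at some $s\in(0,\theta)$.

At $x=\xi(s)/\theta$, equations (2) and (8) give $\tilde h_\theta(x)=0$ and $L_F\tilde h_\theta(x)<0$. Because $x^{(1)}=0$, the gradient of $\tilde h_\theta$ vanishes in every actuated coordinate. Hence $L_f\tilde h_\theta(x,u)=L_F\tilde h_\theta(x)$ for all $u$. ∎

**Corollary 1** (Optimal approximation ratio). Fix a rational $\mu\in(0,1)$. On box instances with margin $\mu$, the threshold $(\log N)/\mu$ is within a factor $1/\mu$ of $\theta_{\rm opt}$. Unless P = NP, there is no constant $c<1/\mu$ for which a polynomial-time algorithm always returns a number in $[\theta_{\rm opt},c\,\theta_{\rm opt}]$. If $\mu$ is part of the input, the same holds for $c=2^{N^\beta}$ with some constant $\beta>0$.

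*Proof.* The first claim is (3). For the second, choose $\delta$ with $c(1+\delta)<(1-\delta)/\mu$. The returned number then separates the two cases of Theorem 5. For the third, take $\delta=\frac12$ and $\mu=2^{-|\psi|-2}$, where $|\psi|$ is the length of the formula. The two cases differ by a factor $\frac43 2^{|\psi|}$, and $N$ is polynomial in $|\psi|$. ∎

**Remark 2.** Unlimited offline search does not help if its result must be checked efficiently. Let $1+\delta<(1-\delta)/\mu$. Suppose that every instance with $\theta_{\rm opt}\le(1+\delta)\log N$ had a polynomial-size, polynomial-time checkable proof that $\theta_{\rm opt}<\theta_1$. Theorem 5 would then give NP = coNP.

The next result shows that $(1+\delta)\log N$ in Theorem 5(b) cannot be replaced by $\log N$, unless P = NP. The proof uses a truncation familiar from interpolation between $L^2$ and $L^\infty$ [17].

**Theorem 6** (The endpoint is tractable). In a box instance, $L_F\tilde h_\theta\ge0$ holds on $\partial\tilde{\mathcal S}_\theta$ for every $\theta>\log N$ if and only if $A+A^\top\preceq0$.

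*Proof.* Every $\xi\ne0$ corresponds to a boundary point for $\theta=\log(2V(\xi))$. By (2), the first property is therefore equivalent to $\Phi\le0$ on $\mathbb R^n$. Necessity follows from $\Phi(\xi)=\xi^\top A\xi+O(\|\xi\|^4)$.

For sufficiency, let $v(t)$ have entries $\operatorname{sign}(\xi_i)\max\{|\xi_i|-t,0\}$. Then $\sinh\xi_i=\xi_i+\int_0^\infty v_i(t)\sinh t\,dt$, so
$$\Phi(\xi)=\xi^\top A\xi+\int_0^\infty v(t)^\top A\xi\,\sinh t\,dt.$$
Fix $t$ and write $\xi=v+y$. We have $\|y\|_\infty\le t$, and $y_i=t\operatorname{sign}(v_i)$ whenever $v_i\ne0$. Since $\|W\|_\infty\le1$, this gives $v_i(Ay)_i\le0$ for every $i$. Thus $v^\top A\xi\le v^\top Av\le0$, and $\Phi\le0$. ∎

### D. Weighted Soft-Min

Theorem 5 limits any efficient analysis of the standard soft-min. One can still change the function. For weights $\pi_i\ge1$, let
$$\tilde h^\pi_\theta\triangleq-\frac1\theta\log\sum_{i=1}^N\pi_ie^{-\theta h_i}.$$
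The restriction $\pi_i\ge1$ ensures $\tilde h^\pi_\theta\le\hat h$. Our choice of weights is modeled on the convex Lyapunov functions of Markov chains [18].

**Theorem 7** (Weights give a logarithmic threshold). Let $F(x)=Ax$ and $h_i(x)=1-v_i^\top x$. Suppose that $\hat{\mathcal S}$ is compact and Assumption 1 holds with $\mu<1$. There are weights $\pi_i\ge1$, computable in polynomial time from rational data, such that $\tilde h^\pi_\theta$ is a CBF for all $\theta\ge\log(4N/\mu)$. They satisfy
$$\hat h-\frac{\log(2N/\mu)}\theta\le\tilde h^\pi_\theta\le\hat h.\tag{9}$$

*Proof.* **1) Weights.** Assumption 1 says that $v_i^\top(I+A/\gamma)x\le1-\mu$ on $\hat{\mathcal S}$. The polar of this compact polytope is the convex hull of the $v_j$. Linear programming therefore gives a row-stochastic matrix $P$ with
$$v_i^\top(I+A/\gamma)=(1-\mu)\sum_jP_{ij}v_j^\top.$$
Set $\kappa=(1-\mu)/(1-\mu/2)$ and $\pi^\top=\mathbf 1^\top(I-\kappa P)^{-1}$. The Neumann series gives
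$$\pi_i\ge1,\qquad\sum_i\pi_i=\frac N{1-\kappa}\le\frac{2N}\mu,\qquad(1-\mu)\pi^\top P\le(1-\mu/2)\pi^\top.$$
The first two facts imply (9).

**2) CBF inequality.** Let $y_i=\theta v_i^\top x$ and $U=\sum_i\pi_ie^{y_i}$. Along $F$ we have $\dot y=\gamma((1-\mu)Py-y)$. Using convexity of the exponential twice,
$$\begin{aligned}
\frac{L_FU}\gamma&\le\sum_i\pi_ie^{(1-\mu)(Py)_i}-U\\
&\le\sum_i\pi_i\Big(\mu+(1-\mu)\sum_jP_{ij}e^{y_j}\Big)-U\le\frac\mu2\Big(\frac{4N}\mu-U\Big).
\end{aligned}$$
Criterion (1) completes the proof. ∎

## IV. Connection to the BCBF Framework

Let $\phi$ be the flow under a backup controller $k_{\rm b}$, let $\{h_{\rm b}\ge0\}$ be a backup set, and let $T=K\Delta\tau$ be the horizon. The construction of [1], applied to each face of the box, uses the functions
$$1\pm\phi_i(x,j\Delta\tau)\quad(i\in\mathbb I_n,\ 0\le j<K),\qquad h_{\rm b}(\phi(x,T)).$$
Denote these $N_{\rm b}=NK+1$ functions by $b_i$ and their soft-min by $\tilde b_\theta$. Note that [1] states its backup result for one state constraint, whereas we use $2n$.

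**Corollary 2.** Fix rational numbers $\Delta\tau>0$ and $\delta\in(0,1)$. There is a $\mu_0>0$, depending only on $\Delta\tau$, such that for every rational $\mu\in(0,\mu_0]$ it is NP-hard to distinguish the following cases:

(a) $\tilde b_\theta$ fails to be a CBF for some $\theta\ge(1-\delta)(\log N_{\rm b})/\mu$.

(b) $\tilde b_\theta$ is a CBF for every $\theta\ge(1+\delta)\log N_{\rm b}$.

This holds for linear plants with bounded inputs, $C^1$ backup controllers with margin $\mu$ on the box, and strictly invariant ellipsoidal backup sets inside the box.

*Proof.* **1) Backup pair.** Use (4) with $\delta/2$ in place of $\delta$, and with $L$ large also in terms of $\Delta\tau$. Let $\mathbb U=\{\|u\|_\infty\le2\}$. Let $k_{\rm b}$ be a $C^1$ saturation of $k$ that equals $k$ for $\|x\|_\infty\le\frac32$. On that set, $\phi(x,\tau)=e^{A\tau}x$ for $\tau\ge0$.

Define
$$\pi^\top=\mathbf 1^\top\sum_{j=0}^3(2|W|)^j,\qquad H(x)=\sum_i\pi_ix_i^2,\qquad h_{\rm b}=1-H.$$
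The layered structure gives $|W|^4=0$. Hence $\pi_i\ge1$, $\sum_i\pi_i\le15n$ and $\pi^\top|W|\le\pi^\top/2$. Since $(Wx)_i^2\le\sum_j|W_{ij}|x_j^2$,
$$L_FH\le\sum_i\pi_i\big((Wx)_i^2-x_i^2\big)\le-H/2.$$
So the backup set is strictly invariant and lies in the box.

Choose $K=O(\log n)$ with $T\ge2\log(30n)$. Then
$$H(e^{AT}x)\le\tfrac12\|x\|_\infty^2,\qquad\|e^{A\tau}\|_\infty\le e^{-\tau}\Big(1+\tau+\frac{\tau^2}2+\frac{\tau^3}6\Big).\tag{10}$$
Hence there is a $c\in(0,\frac12]$, depending only on $\Delta\tau$, such that every $b_i$ other than those with $j=0$ is at least $c$ on the box. Also $\|f(x,u)\|_\infty\le2$ there, so (10) gives $|L_fb_i|\le2$.

Put $\mu_0=c/16$ and $U=\sum_ie^{\theta(1-b_i)}$, so that $\tilde b_\theta=1-\theta^{-1}\log U$.

**2) Unsatisfiable formulas.** Each time slice contributes $2V(\theta e^{Aj\Delta\tau}x)$ to $U$ and obeys (6). The terminal contribution $Y=\exp(\theta H(e^{AT}x))$ satisfies $L_FY\le-\frac12Y\log Y\le\frac12(1-Y)$. Adding these bounds gives
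$$L_FU\le\tfrac12\big(4Kn^{1+2\eta}+1-U\big).$$
For large $L$, we have $4Kn^{1+2\eta}+1\le N_{\rm b}^{1+\delta}$. Criterion (1) gives (b).

**3) Satisfiable formulas.** Take $\theta=(1-\delta/2)(\log N)/\mu$. Since $\log N_{\rm b}/\log N\to1$, for large $L$ we have
$$\theta\ge\max\{1-\delta,\tfrac14\}\,(\log N_{\rm b})/\mu.$$
Along $x=\xi(s)/\theta$, the function $U$ equals $N_{\rm b}<e^\theta$ at $s=0$ and exceeds $e^\theta$ at $s=\theta$. Choose $s\in(0,\theta)$ with $U=e^\theta$. By (10), $U\le N_{\rm b}e^s$, so $s\ge\theta-\log N_{\rm b}\ge1$.

By (8), the slice $j=0$ contributes at least $2\sinh s\ge e^\theta/(2N_{\rm b})$ to $L_fU$, for every input. Bounding the remaining terms gives
$$L_fU(x,u)\ge e^\theta\Big(\frac1{2N_{\rm b}}-2N_{\rm b}\theta e^{-c\theta}\Big),\qquad\forall u\in\mathbb U.$$
This is positive, because $N_{\rm b}^2\le e^{8\mu\theta}\le e^{c\theta/2}$ and $4\theta<e^{c\theta/2}$ for large $L$. Thus $\tilde b_\theta(x)=0$ and $\sup_uL_f\tilde b_\theta(x,u)<0$, which gives (a). ∎

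## V. Example

Consider $L\ge1000$ lags driven by one slowly decaying state, with no input:
$$\dot x_0=-\mu x_0,\qquad\dot x_i=-x_i+(1-\mu)x_0\quad(i\in\mathbb I_L),\qquad0<\mu\le\tfrac12.$$
This is a box instance with margin $\mu$ and $N=2L+2$.

**Standard soft-min.** Take $\xi=(s,t,\dots,t)$ with
$$\mu s=\log L-\log\log L-2,\qquad t=(1-\mu)s-1\ge1.$$
Since $\sinh s\le2e^{s-t}\sinh t$,
$$\Phi(\xi)=L\sinh t-\mu s\sinh s\ge\big(L-2\mu s\,e^{1+\mu s}\big)\sinh t>0.$$
The CBF property thus fails at $\theta=\log(2V(\xi))>s$. Therefore
$$\frac{\log L-\log\log L-2}\mu\le\theta_{\rm opt}\le\frac{\log N}\mu.$$

**Weighted soft-min.** Suppose that, for some weights of size at least one, $\tilde h^\pi_\theta$ is a CBF and is positive somewhere. We show that
$$\theta\ge\log\frac N{32\mu}.\tag{11}$$

Combining opposite faces, we can write $\tilde h^\pi_\theta=1-\theta^{-1}\log U$ with
$$U=\sum_{i=0}^L2p_i\cosh(\xi_i-o_i),\qquad p_i\ge1,$$
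for some vector $o$. The minimum of $U$ is attained at $\xi=o$ and is less than $e^\theta$.

Let $y=(s,t,\dots,t)$, now with $t=\min\{s,1\}/4$. Choose $s>0$ so that $U=e^\theta$ at both points $\xi=o\pm y$. The CBF property requires $L_FU\le0$ at both. Adding these two inequalities cancels the terms containing $Ao$ and leaves
$$\Big(\sum_{i=1}^Lp_i\Big)\big((1-\mu)s-t\big)\sinh t\le\mu p_0s\sinh s.$$
The left side is at least $Ls\min\{s,1\}/16$. The right side is at most $\mu se^\theta\min\{s,1\}/2$, because $2p_0\cosh s\le e^\theta$ and $\tanh s\le\min\{s,1\}$. Hence $e^\theta\ge L/(8\mu)$, which implies (11). So Theorem 7 is worst-case optimal up to the additive constant $\log128$.

**Comparison.** For $L=1000$ and $\mu=10^{-3}$, these bounds place the threshold of the standard soft-min between $2975$ and $7602$. The weights of Theorem 7 work for every $\theta\ge15.9$. No weights of size at least one give a CBF whose safe set has an interior when $\theta\le11$.

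## VI. Conclusion

We have determined how accurately the uniform feasibility threshold of the soft-min can be computed offline. For linear systems on a box with margin $\mu$, the formula $(\log N)/\mu$ has the optimal approximation ratio unless P = NP, although it can exceed the true threshold by a factor close to $1/\mu$. The same gap holds for box-constrained BCBFs with bounded inputs and small margin. For linear systems on compact polytopes around the origin, weights reduce the threshold to $\log(N/\mu)+O(1)$, and this is tight in the worst case. It remains open whether the hardness persists for BCBFs with a single affine state constraint, and which nonlinear systems admit equally effective weights.
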